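# Non-parametric estimation of a multivariate noise density under feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a derivative $f^{(\alpha)}(x)$ of the noise density in the model $y_t=\Theta'u_t+\varepsilon_t$, $t\le n$. The noise is i.i.d. and centred, with bounded fourth moment, and the coefficients are bounded. The $p\ge2$ regressors may depend on the past in any unknown way, subject to $\ln\det(I+\sum u_tu_t')\le D$, where $p\le D\le n$. The function $f^{(\alpha)}$ has $\nu\ge1$ further derivatives, the highest having a concave modulus of continuity $\Delta$.

The minimax rate over all estimators is found, provided the constants defining the class are large enough. It equals the rate for observed noise plus a feedback term, which is $D/n$ for $\nu\ge2$ and $\sqrt{D/n}\,\Delta(\sqrt{D/n})$ for $\nu=1$. For $p\le n^{1-b}$, $b>0$, this term is present even with bounded regressors, with $D=p\ln n$.

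The exact constant is found for scalar noise, $\nu\ge2$ and fixed $p$, when the feedback term dominates and $D=o(n/\ln^3n)$. Under regularity conditions on $\ln f$, the local minimax mean square error is asymptotically $(D/n)^2\big(f^{(\alpha+2)}(x)/4J\big)^2$, where $J$ is the Fisher information of the noise. An estimator attaining this value without knowledge of $f$ is constructed.

## 1. INTRODUCTION

A stochastic model of a control system includes the law of its noise. The density and its derivatives determine the score and the Fisher information, on which efficient identification rests. Hu and Li (2026) and Liu and Mu (2026) are recent examples of the use of the noise law in identification.

Vasiliev (2008) gave estimators of a multivariate density and its derivatives whose mean square error (MSE) is asymptotically optimal within a class of Bartlett kernel estimators. That paper is motivated by control systems, and it singles out the exact asymptotics of the minimax risk as a goal. Its noise vectors are observed directly. In a control system one observes only the pairs $(u_t,y_t)$, where

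$$y_t=\Theta'u_t+\varepsilon_t,\qquad t=1,\dots,n. \tag{1}$$

The matrix $\Theta$ is unknown, and feedback makes $u_t$ depend on the past noise.

Much of the literature gives conditions under which residuals can replace the noise. See Koshkin and Vasiliev (1998) for density derivatives, Lee and Wei (1999) for the empirical process, and Bercu and Portier (2008) for adaptive tracking. Without feedback, Mammen (1996) studied residuals in growing dimension, and Efromovich (2005) matched an oracle that sees the errors. For arbitrary feedback, the bounds of Lai and Wei (1982) make the residual variance consistent when $\ln\det(I+\sum u_tu_t')=o(n)$.

Lower bounds for adaptive designs were obtained by Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023). They concern the regression coefficients. We know of no earlier lower bound for the effect of feedback on estimating the noise law.

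An example shows the obstacle. Take $\rho>1$, $u_1=(1,0)'$ and

$$u_{t+1}=\rho u_t-(\rho-\rho^{-1})(0,y_t)'.$$

Let $\varepsilon_t\sim\mathcal N(0,1)$ and $\Theta=(\vartheta,1)'$, with $\vartheta$ drawn from $\mathcal N(0,\rho^2-1)$. Then the outputs are i.i.d. $\mathcal N(0,\rho^2)$. The data therefore have exactly the same law as for $\Theta=0$ and noise variance $\rho^2$.

This recursion is the feedback code of Schalkwijk and Kailath (1966). Elia (2004) explains its meaning in control, and Shayevitz and Feder (2011) extend it to other channels by nonlinear posterior matching. Our lower bounds extend it to non-Gaussian noise while keeping the model linear. The sharp version uses a splitting device in the manner of Nummelin (1978). Our upper bounds use the least squares recursion of Lai and Wei (1982) and an estimated score, as in Bickel (1982).

Section 2 states the assumptions and the two main relations. Section 3 gives the minimax rate in every dimension and the sharp lower bound for scalar noise. Section 4 constructs an estimator attaining that bound.

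## 2. PROBLEM SETTING

Fix $x\in\mathbb R^m$, a multi-index $a$ of order $\alpha\ge0$, and an integer $\nu\ge1$. Put $r=\alpha+\nu$ and $g=f_a^{(\alpha)}$. The quantity to be estimated is $g(x)$.

Let $\Delta$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\Delta(0)=0$. We assume that $\Delta(1)$ and the number $M$ below exceed a sufficiently large constant depending on $m$ and $r$.

**Definition 2.1.** The class $\Sigma$ consists of the densities on $\mathbb R^m$ with mean zero and $\int\|z\|^4f\le M$, whose partial derivatives of orders $0,\dots,r$ are bounded by $M$, and whose derivatives of order $r$ satisfy

$$|f^{(r)}(y)-f^{(r)}(z)|\le\Delta(\|y-z\|).$$

**Definition 2.2.** The class $\mathcal S(f)$ consists of all systems (1), on any filtered probability space, with the following properties:

i) $\varepsilon_t$ is $\mathcal F_t$-measurable, is independent of $\mathcal F_{t-1}$, and has density $f$;

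ii) $\Theta$ is a $p\times m$ matrix with entries in $[-1,1]$;

iii) $u_t$ is $\mathcal F_{t-1}$-measurable and $\ln\det V_n\le D$ a.s., where $V_n=I+\sum_{t\le n}u_tu_t'$.

The mechanism producing $u_t$ is unknown, and may use $\Theta$ and the past noise. We assume $2\le p\le D\le n$ and put $\kappa=D/n$. The risk of an estimator $T$ based on $(u_t,y_t)_{t\le n}$ is

$$R_f(T)=\sup_{\mathcal S(f)}\mathsf E\,(T-g(x))^2 .$$

Define

$$\psi_n(h)=h^\nu\Delta(h)+(nh^{m+2\alpha})^{-1/2},\qquad 
\omega(s)=\begin{cases}\sqrt s\,\Delta(\sqrt s),&\nu=1,\\ s,&\nu\ge2.\end{cases}$$

Let $h_n$ make the two terms of $\psi_n(h)$ equal. Then $\psi_n=\psi_n(h_n)$ is the usual rate for observed noise. For large $n$ we have $n^{-1/3}\le h_n\le1/2$ and $\psi_n\ge n^{-1/2}$.

Throughout, $n$ is sufficiently large. Unless stated otherwise, the positive constants $c,C$ do not depend on $n,p,D$, on $f$, or on the system. The first main relation (Theorem 3.1) is

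$$\inf_T\sup_{f\in\Sigma}R_f(T)\asymp\big(\psi_n+\omega(\kappa)\big)^2. \tag{2}$$

The exact constant is studied under the conditions

$$m=1,\quad \nu\ge2,\quad p\text{ fixed},\quad \psi_n=o(\kappa),\quad \kappa\ln^3n\to0. \tag{3}$$

They imply $\sqrt n=o(D)$.

**Definition 2.3.** For $m=1$, the class $\Sigma^*$ consists of the $f\in\Sigma$ with $\int_{f>0}(f'/f)^4f\le M$. A density $f\in\Sigma^*$ is *regular* if it is positive, $\int z^4f<M$, and $\ln f$ has bounded second and third derivatives.

Normal and logistic densities are regular for suitable $M$ and $\Delta$. For $\nu\ge2$ put

$$J=J(f)=\int_{f>0}\frac{f'^2}{f},\qquad c_f=\left(\frac{f^{(\alpha+2)}(x)}{4J(f)}\right)^2 .$$

The second main relation (Theorem 4.1) holds under (3) for every regular $f_0$:

$$\inf_{\mathcal U}\ \limsup_{n\to\infty}\ \inf_T\ \sup_{f\in\mathcal U}\ \kappa^{-2}R_f(T)=c_{f_0}. \tag{4}$$

Here $\mathcal U$ runs over the $L_1$-neighbourhoods of $f_0$ in $\Sigma^*$. The same is true with $\liminf$.

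## 3. CONVERGENCE IN THE MEAN SQUARE

### 3.1 The estimator and the results

We use recursive least squares with scalar outputs $z_t$ and forgetting factor $\lambda\in(0,1]$. Starting from $\hat\theta_0=0$ and $P_0=I$, set $\hat z_t=\hat\theta_{t-1}'u_t$ and

$$\hat\theta_t=\hat\theta_{t-1}+(P_{t-1}+u_tu_t')^{-1}u_t(z_t-\hat z_t),\qquad P_t=\lambda(P_{t-1}+u_tu_t'). \tag{5}$$

Put $\ell_t=u_t'P_{t-1}^{-1}u_t$ and $q_t=(1+\ell_t)^{-1}$. Since $\det P_t=\lambda^p(1+\ell_t)\det P_{t-1}$ and $P_n\le V_n$,

$$\sum(1-q_t)\le\sum\ln(1+\ell_t)\le\ln\det V_n-np\ln\lambda. \tag{6}$$

Let $K\in C_c^\infty(\mathbb R^m)$ have integral one and zero moments of orders $1,\dots,\nu$. Fix $h\in[n^{-1/3},1/2]$. Put $\gamma=h^2$ if $\nu=1$, and $\gamma=n^{-1/2}$ if $\nu\ge2$. For a sequence of vectors $e=(e_i)_{i\le N}$ write $|e|^2=\sum\|e_i\|^2$, and define

$$S_0(e)=0,\quad S_i(e)=(1-\gamma)S_{i-1}(e)+e_i,\quad (Fe)_i=e_i-\gamma S_{i-1}(e),$$

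$$\mathcal K(e)=\frac1{Nh^{m+\alpha}}\sum_{i\le N}K_a^{(\alpha)}\!\left(\frac{x-(Fe)_i}{h}\right).$$

The filter $F$ removes the first-order effect of prediction errors.

Apply (5) with $\lambda=1$ to each coordinate of $y_t$, and call the prediction $\hat y_t$. By (6), fewer than $n/2$ indices have $\ell_t>7$. Let $t_1<\dots<t_N$ be the first $N=\lceil n/2\rceil$ indices with $\ell_t\le7$. Our estimator is

$$\hat g_n=\mathcal K(e),\qquad e_i=y_{t_i}-\hat y_{t_i}. \tag{7}$$

It does not use $D$.

**Theorem 3.1.** Let $2\le p\le D\le n$.

1°. $\sup_{f\in\Sigma}R_f(\hat g_n)\le C(\psi_n(h)+\omega(\kappa))^2$.

2°. $\inf_T\sup_{f\in\Sigma}R_f(T)\ge c(\psi_n+\omega(\kappa))^2$.

3°. Fix $b\in(0,1)$, and let $p\le n^{1-b}$ and $D=p\ln n$. Then 2° remains true, with $c$ depending on $b$, if only systems with $\|u_t\|\le1$ are allowed.

The bound $\|u_t\|\le1$ implies $\ln\det V_n\le p\ln(1+n/p)\le p\ln n$, so 3° is also sharp. By the theorem, the rate for observed noise is attainable if and only if $D=O(n\psi_n)$ for $\nu\ge2$, or $D=O(nh_n^2)$ for $\nu=1$.

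**Corollary 3.1.** Let $m=1$, and let $f$ range over all centred densities with $\int z^4f\le M$. In the setting of 2° or 3°, the minimax MSE for the noise variance has order $n^{-1}+\kappa^2$. The lower bound holds already for Gaussian noise and a known deterministic feedback from the outputs.

Thus no estimator of the variance is uniformly consistent unless $D=o(n)$. In contrast, if the regressors are independent of the noise and $p\le n/2$, the usual unbiased residual variance has MSE $O(1/n)$, however fast they grow.

**Theorem 3.2.** Assume (3). For every regular $f_0$ and every $L_1$-neighbourhood $\mathcal U$ of $f_0$ in $\Sigma^*$,

$$\liminf_{n\to\infty}\inf_T\sup_{f\in\mathcal U}\kappa^{-2}R_f(T)\ge c_{f_0}.$$

### 3.2 The upper bound

We write $O_2(s)$ for a random quantity whose $L_2$-norm is at most $Cs$.

**Lemma 3.1.** In (5) let $z_t=\theta'u_t+\zeta_t$. Put $W_t=\theta'u_t-\hat z_t$ and $Q_t=(\theta-\hat\theta_t)'P_t(\theta-\hat\theta_t)$. Then

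$$\lambda^{-1}Q_t=Q_{t-1}+\zeta_t^2-q_t(\zeta_t+W_t)^2. \tag{8}$$

Suppose further that $u_t$ is bounded and predictable. Let the $\zeta_t$ be martingale differences with conditional variances at most $\sigma^2$ and conditional fourth moments at most $M_1$. Let a constant $L$ bound both $\|\theta\|^2$ and $\sum(1-q_t)$. Then the martingale differences

$$\xi_t=(1-q_t)\big(\zeta_t^2-\mathsf E(\zeta_t^2\mid\mathcal F_{t-1})\big)-2q_tW_t\zeta_t$$

satisfy

$$\sum q_tW_t^2\le\|\theta\|^2+\sigma^2L+\sum\xi_t,\qquad \sum\mathsf E\xi_t^2\le C(\sigma,M_1)L. \tag{9}$$

*Proof.* We have $u_t'(P_{t-1}+u_tu_t')^{-1}u_t=1-q_t$. Substituting (5) gives

$$\lambda^{-1}Q_t=Q_{t-1}+W_t^2-2W_t(\zeta_t+W_t)+(1-q_t)(\zeta_t+W_t)^2,$$

which is (8). Summing (8) and using $0\le Q_t\le\lambda^{-1}Q_t$ gives the first part of (9). Hence $\mathsf E\sum q_tW_t^2\le(1+\sigma^2)L$. The second part follows from $\mathsf E\xi_t^2\le2M_1\mathsf E(1-q_t)+8\sigma^2\mathsf Eq_tW_t^2$. ∎

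**Lemma 3.2.** Let $N\ge n/2$, and let $t_1<\dots<t_N\le n$ satisfy $\{t_i=t\}\in\mathcal F_{t-1}$. Let $e_i=\varepsilon_{t_i}+X_i$, where $X_i$ is $\mathcal F_{t_i-1}$-measurable. Put $\Gamma(w)=g(x-w)-g(x)+\nabla g(x)'w$. Then

$$\mathcal K(e)-g(x)=-\frac{\nabla g(x)'S_N(X)}N+\frac1N\sum_{i\le N}\Gamma(w_i)+O_2(\psi_n(h)), \tag{10}$$

where $w=FX+w^\circ$ and $|w^\circ|^2=O_2(n\gamma)$. Moreover, for every sequence $X$,

$$(1-\gamma)|FX|^2+\gamma\|S_N(X)\|^2\le|X|^2. \tag{11}$$

*Proof.* The vector $\varepsilon_{t_i}$ has density $f$ and is independent of $\mathcal F_{t_i-1}$. Denote the sequence of these vectors by $\varepsilon$, and put $w_i^\circ=-\gamma S_{i-1}(\varepsilon)$. Then $(Fe)_i=\varepsilon_{t_i}+w_i$, and $w_i$ is $\mathcal F_{t_i-1}$-measurable.

The $i$-th term averaged in $\mathcal K(e)$ has conditional variance at most $Ch^{-m-2\alpha}$. Its conditional mean is

$$\int K(z)g(x-w_i-hz)\,dz=g(x-w_i)+O(h^\nu\Delta(h)).$$

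Also $\sum(FX)_i=S_N(X)$ and $\sum w_i^\circ=S_N(\varepsilon)-\sum\varepsilon_{t_i}=O_2(\sqrt n)$. This proves (10). The bound on $|w^\circ|^2$ follows from $\mathsf E\|S_i(\varepsilon)\|^4\le C\gamma^{-2}$.

For (11), square and sum the identity $X_i=(S_i-S_{i-1})+\gamma S_{i-1}$. The result is $|X|^2=(1-\gamma)|FX|^2+\gamma\|S_N\|^2+\gamma^2\sum\|S_{i-1}\|^2$. ∎

*Proof of Theorem 3.1, 1°.* For the estimator (7), $X_i=\Theta'u_{t_i}-\hat y_{t_i}$ and $q_{t_i}\ge1/8$. Apply Lemma 3.1 with $L=D$ to each coordinate. Together with (11) this gives

$$|X|^2\le CD+O_2(\sqrt D),\quad |w|^2\le CD+O_2(\sqrt D+n\gamma),\quad S_N(X)=O_2\big(\sqrt{D/\gamma}\big). \tag{12}$$

The first term of (10) is therefore $O_2(\kappa+1/(n\gamma))$. Here $\kappa\le C\omega(\kappa)$ and $1/(n\gamma)\le(nh)^{-1/2}\le\psi_n(h)$.

By Taylor's formula, $|\Gamma(w)|\le C\omega(\|w\|^2)$. The function $\omega$ is nondecreasing and $\omega(s)/s$ is nonincreasing, so $\omega(s)\le\omega(s_0)(1+s/s_0)$. Take $s_0=\kappa+\gamma$. By (12), the second term of (10) is $O_2(\omega(\kappa)+\omega(\gamma))$. Finally, $\omega(\gamma)\le\psi_n(h)$. ∎

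Under (3), with $h=h_n$, relations (10) and (12) give the more precise bound

$$|\hat g_n-g(x)|\le C_*\kappa+\Xi_n,\qquad \mathsf E\,\Xi_n^2=o(\kappa^2), \tag{13}$$

uniformly over densities and systems, with a known constant $C_*$.

### 3.3 Indistinguishable systems

Let $v=(1,0,\dots,0)'$ and $0<\eta\le1$. Take independent $\varepsilon\sim f$ and $Z\sim\mathcal N(0,1)$, and let $f_\eta$ be the density of

$$Y=\varepsilon+\sqrt\eta\,Zv .$$

An *update rule* is a Markov kernel that produces a pair $(B,\rho)\in\mathbb R\times(0,\infty)$ from $(Z,\varepsilon)$. Its *defect* $\delta$ is the total variation distance between

$$\mathrm{Law}\big(Y,B,\rho,\ \rho(Z-B)\big)\quad\text{and}\quad\mathrm{Law}(Y,B,\rho)\otimes\mathcal N(0,1).$$

A rule with small defect turns $Z$, by an affine map, into a variable that is again nearly standard normal given everything revealed.

**Lemma 3.3.** Fix an update rule, an integer $1\le k\le p/2$, and $G\ge0$. For independent copies $\rho_i$ of $\rho$ put

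$$\beta=\mathsf P\Big(\max_{j\le n/k}\sum_{i\le j}\ln\rho_i>G\Big).$$

There exist a system with noise density $f_\eta$ and a mixture of systems with noise density $f$, whose observations are at total variation distance at most $C(n^2\delta+k\beta+1/n)$. All these systems satisfy i) and ii) of Definition 2.2, and their regressors are predictable with

$$\ln\det V_n\le k(2G+3\ln n),\qquad \|u_t\|\le3\sqrt\eta\,e^G\ln n. \tag{14}$$

*Proof.* Split the time axis into $k$ blocks of length at most $\lceil n/k\rceil$. Each block uses its own pair of coordinates of $u_t$, all other coordinates being zero. At the start of a block set $A_t=\ln n$ and $\hat\vartheta_t=0$. Within it put

$$u_t=\sqrt\eta\,A_t(1,-\hat\vartheta_t)',\qquad \hat\vartheta_{t+1}=\hat\vartheta_t+B_t/A_t,\qquad A_{t+1}=\rho_tA_t .$$

*First system.* Let $\Theta=0$, and let $(y_t,B_t,\rho_t)$ be independent copies of $(Y,B,\rho)$. The noise density is $f_\eta$.

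*Mixture.* For each block draw an independent $\vartheta\sim\mathcal N(0,\ln^{-2}n)$. Let the two corresponding rows of $\Theta$ be $\vartheta v'$ and $v'$, and let unused rows be zero. With $Z_t=A_t(\vartheta-\hat\vartheta_t)$, the output is $y_t=\varepsilon_t+\sqrt\eta Z_tv$, where $\varepsilon_t\sim f$. Generate $(B_t,\rho_t)$ from $(Z_t,\varepsilon_t)$ by the rule. Then $Z_{t+1}=\rho_t(Z_t-B_t)$ within a block, and $Z_t$ is a fresh standard normal variable at its start.

Consider the joint law of $(y_i,B_i,\rho_i)_{i<t}$ and $Z_t$ under the mixture. By induction, it is within $(t-1)\delta$ of the product of the corresponding law in the first system with $\mathcal N(0,1)$. Indeed, a Markov kernel does not increase the distance, and each step adds at most $\delta$. So the two laws of the observations are within $n\delta$.

Under the mixture, the event that $|Z_t|\le\ln n$ and $A_t\le e^G\ln n$ for all $t$ has probability at least $1-C(n^2\delta+k\beta+1/n)$. On this event every $|\vartheta|\le1$. The identity $u_{t,2}=\sqrt\eta Z_t-\vartheta u_{t,1}$ then gives the second bound of (14).

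Write a $2\times2$ block of $V_n$ in the basis $(1,0)'$, $(\vartheta,1)'$, which has determinant one. By Hadamard's inequality, the determinant of the block is at most

$$\Big(1+\eta\sum A_t^2\Big)\Big(2+\eta\sum Z_t^2\Big)\le n^3e^{2G}.$$

This gives the first bound of (14) on the same event.

Now condition the mixture on all $|\vartheta|\le1$. In every system, set $u_t=0$ from the first time at which (14) would be violated. This change is predictable. Under either law, it affects the observations with probability at most $C(n^2\delta+k\beta+1/n)$. ∎

We use the lemma through the usual two-point inequality. If two laws are at distance $d$ and the target takes the values $\tau_0,\tau_1$ under them, then

$$\max_{i=0,1}\mathsf E_i(T-\tau_i)^2\ge(1-d)(\tau_0-\tau_1)^2/4. \tag{15}$$

To see this, integrate $(T-\tau_0)^2+(T-\tau_1)^2\ge(\tau_0-\tau_1)^2/2$ against the minimum of the two laws.

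### 3.4 The lower bound for the rate

*Proof of Theorem 3.1, 2° and 3°.* Let $\varphi$ be the standard normal density on $\mathbb R^m$ and $\Psi=\partial_1^2\varphi_a^{(\alpha)}$. Since $\Psi$ takes both signs, there is a point $z$ with

$$\Psi(z)\ne0,\qquad\Psi(z)\Psi(x)\ge0,\qquad\varphi_a^{(\alpha)}(z)\ne0.$$

For $0<h\le1$ define

$$f(y)=(1-\tau)\varphi(y-\mu)+\tau h^{-m}\varphi\Big(z+\frac{y-x}h\Big),\qquad\tau=c_0h^{m+r}\Delta(h), \tag{16}$$

where $\mu=O(\tau)$ makes the mean zero. Over a distance $s$, the $r$-th derivatives of the second term change by at most $Cc_0\Delta(h)\min(1,s/h)\le Cc_0\Delta(s)$. So for small $c_0$, both $f$ and $f_\eta$ belong to $\Sigma$. Since $m+r\ge2$, we may also assume $\tau\le h^2$.

*The term $\psi_n$.* Take $u_t\equiv0$ and $h=h_n$. The $\chi^2$-divergence of $f$ from $\varphi$ is $O(\tau^2h^{-m})=O(1/n)$. The targets differ by $\tau h^{-m-\alpha}\varphi_a^{(\alpha)}(z)+O(\tau)$. Hence (15) gives the bound $c\psi_n^2$.

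*Separation of $f$ and $f_\eta$.* Take $h=h_0\sqrt\kappa$ if $\nu=1$, and $h=h_0$ if $\nu\ge2$. Put $\eta=c_1\kappa$ and

$$\Omega=\tau h^{-m-\alpha-2}=c_0h^{\nu-2}\Delta(h).$$

By Taylor's formula, the targets for $f_\eta$ and $f$ differ by

$$\frac\eta2\big[\Psi(x)+O(\tau+\eta)\big]+\frac{\eta\Omega}2\big[\Psi(z)+O(\eta/h^2)\big].$$

Here $\tau\le h_0^2\Omega$ and $\eta/h^2\le c_1/h_0^2$. Also, $\Omega$ is bounded below by a positive constant depending on $h_0$. Choose first $h_0$ and then $c_1$ small. The difference is then at least $c\eta\Omega\ge c\,\omega(\kappa)$ in absolute value.

*The update rule.* The density (16) is a mixture of two normal laws. Draw the component from its conditional distribution given $\varepsilon$, and denote it by $\mathcal N(\mu_*,s^2I)$, where $s\in\{1,h\}$. Given this component and $Y$, the variable $Z$ is normal with mean $B$ and variance $\rho^{-2}$, where

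$$B=\frac{\sqrt\eta\,v'(Y-\mu_*)}{s^2+\eta},\qquad\rho^2=1+\eta/s^2 .$$

This rule has defect zero. We have $\eta/s^2\le1$ and $\mathsf Es^{-2}\le2$. Hence $\mathsf E\rho^{2j}\le1+2^{j+1}\eta$ for every integer $j\ge1$. As $\rho\ge1$, Markov's inequality gives

$$\beta\le\exp\big(2^{j+1}\eta n/k-2jG\big). \tag{17}$$

For 2° we may assume $D\ge6\ln n$, since otherwise $\omega(\kappa)\le\psi_n$. Take $k=j=1$, $G=D/4$ and $c_1\le1/16$. Then $\beta\le e^{-D/4}\to0$, and (14) gives $\ln\det V_n\le D$.

For 3° take $k=\lfloor p/2\rfloor$, $G=(b/4)\ln n$, $j=\lceil6/b\rceil$ and $c_1\le2^{-j-3}$. Then $\beta\le n^{-2}$, and (14) gives $\|u_t\|\le1$.

In both cases Lemma 3.3 and (15) give the bound $c\,\omega(\kappa)^2$. ∎

*Proof of Corollary 3.1.* Use the residuals in (7). The error of $N^{-1}\sum e_i^2$ is

$$N^{-1}\sum(\varepsilon_{t_i}^2-\mathsf E\varepsilon_1^2)+2N^{-1}\sum X_i\varepsilon_{t_i}+N^{-1}|X|^2=O_2(n^{-1/2}+\kappa).$$

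This uses only the first bound in (12), which needs no smoothness.

The lower bound $c/n$ is classical, with $u_t\equiv0$. For the bound $c\kappa^2$, use the rule above with $f=\mathcal N(0,1)$ and $f_\eta=\mathcal N(0,1+\eta)$. Inequality (17) still holds. Now $\rho$ is constant and $B$ is a multiple of $Y$. So in all the systems, $u_t$ is the same deterministic function of the past outputs. ∎

### 3.5 The sharp lower bound

*Proof of Theorem 3.2.* Take $f=f_0$ and $l=\ln f$, with $|l''|,|l'''|\le C_0$. Fix $b\in(0,1)$ and put $\eta=(1-b)\kappa/J$. In this proof, constants may depend on $f_0$ and $b$.

Given $Y=y$, the variable $Z$ has density

$$\pi_y(z)\propto\exp\{-z^2/2+l(y-\sqrt\eta z)\}.$$

The second derivative of $\ln\pi_y$ lies in $[-2,-1/2]$. Let $z_y$ be the mode, so that $\pi_y(z_y)\le1$. Define

$$\rho_y^2=1-\eta\,l''(y-\sqrt\eta z_y)+C_0\eta^{4/3},\qquad \pi_y^*(z)=\pi_y(z_y)\,e^{-\rho_y^2(z-z_y)^2/2}.$$

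The cubic Taylor remainder of $\ln\pi_y$ at $z_y$ is at most $C_0\eta^{3/2}|z-z_y|^3/6$. Consequently

$$1-C_0\eta^{4/3}(z-z_y)^2\le\frac{\pi^*_y(z)}{\pi_y(z)}\le1\qquad\text{for }|z-z_y|\le\eta^{-1/6}. \tag{18}$$

Both functions are bounded by $e^{-(z-z_y)^2/4}$. Their mass outside this interval is therefore $O(\exp(-\eta^{-1/3}/4))$, which is $O(n^{-3})$ by (3).

*The update rule.* With probability $\min\{1,\pi_Y^*(Z)/\pi_Y(Z)\}$ put $(B,\rho)=(z_Y,\rho_Y)$. Otherwise put $\rho=n^3$ and $B=Z-n^{-3}Z_*$, where $Z_*$ is a new standard normal variable. By (18), the second branch has probability $O(\eta^{4/3})$.

*Its defect.* Fix $Y=y$. On the first branch, $Z$ has sub-density $\min(\pi_y,\pi_y^*)$. This is within $O(n^{-3})$ of $\pi_y^*$ in $L_1$. Under the normalised $\pi_y^*$, the variable $\rho(Z-B)$ is standard normal.

On the second branch, $Z$ has sub-density $d_y=(\pi_y-\pi_y^*)_+$. This function has variation at most 4, because $\pi_y$ and $\pi_y^*$ are unimodal and bounded by one. The pair $(B,\rho(Z-B))=(B,Z_*)$ has sub-density $d_y(s+n^{-3}z)\varphi(z)$ at $(s,z)$. This is within $4n^{-3}$ of $d_y(s)\varphi(z)$ in $L_1$.

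The joint law is thus within $O(n^{-3})$ of a product whose last factor is $\mathcal N(0,1)$. Hence $\delta=O(n^{-3})$.

*Growth of the regressors.* We have $Y-\sqrt\eta z_Y=\varepsilon+\sqrt\eta(Z-z_Y)$ and $\mathsf E|Z-z_Y|\le C$. Also $-\mathsf El''(\varepsilon)=J$, because $f'$ and $f''=(l''+l'^2)f$ are integrable. By (3),

$$\mathsf E\ln\rho^2=\eta J+O(\eta^{4/3}\ln n)=(1-b+o(1))\kappa,$$

$$\mathsf E\ln^2\rho\le C\eta^2+C\eta^{4/3}\ln^2n\le C\eta\ln n .$$

Take $k=1$ and $2G=D-3\ln n$, so that (14) gives $\ln\det V_n\le D$. Kolmogorov's maximal inequality gives $\beta\le Cn\eta\ln n/D^2\to0$.

*Conclusion.* Convolution preserves the bounds on derivatives and their modulus of continuity. By Jensen's inequality, it does not increase the fourth moment of the score. Since $\int z^4f<M$, we have $f_\eta\in\mathcal U$ for large $n$. The two targets differ by $\eta g''(x)/2+o(\eta)$. Lemma 3.3 and (15) give the lower bound $(1-b)^2c_{f_0}$. Let $b\to0$. ∎

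## 4. CONSTRUCTION OF OPTIMAL ESTIMATORS

Assume (3), take $h=h_n$, and write $H=g''(x)$. By (10), small prediction errors with mean square $s$ shift the kernel estimator by about $Hs/2$. We build a predictor whose errors are small and satisfy $0\le s\le\kappa/J$ asymptotically. We then subtract the midpoint of the possible shifts.

In this section constants may depend on $p$. The symbols $o$, $o_P$ and $O_P$ are uniform over $f\in\Sigma^*$ and over $\mathcal S(f)$. We fix a small $\delta>0$, on which the constants $C$ do not depend.

### 4.1 Pilot estimators of $H$ and of the score

Write $E_f\phi=\int\phi f$. Call $\phi\in C_c^\infty(\mathbb R)$ a *$\delta$-score* for $f$ if

$$|E_f\phi|<\delta,\qquad|E_f\phi'-1|<\delta,\qquad E_f\phi^2<1/J(f)+\delta .$$

**Lemma 4.1.** The function $c_f$ is $L_1$-continuous on $\Sigma^*$. There is a finite set $\Phi$ containing a $\delta$-score for every $f\in\Sigma^*$.

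*Proof.* By the Arzelà–Ascoli theorem, the moment bound and Fatou's lemma, $\Sigma^*$ is compact for locally uniform convergence of the derivatives up to order $r$. By Scheffé's lemma and compactness, this topology coincides on $\Sigma^*$ with that of $L_1$.

The functionals $\int_{-A}^Af'^2/\max(f,A^{-2})$ are continuous. By the Cauchy–Schwarz inequality, they differ from $J$ by at most $\{M(MA^{-4}+2/A)\}^{1/2}$. So $J$ is continuous. Moreover $M^{-1/2}\le J\le M^{1/2}$, and the first assertion follows.

For given $f$, any $\phi\in C_c^\infty$ close enough to $-f'/(Jf)$ in $L_2(f)$ is a $\delta$-score. It remains one in a neighbourhood of $f$. Take a finite subcover. ∎

Let $\hat E\phi$ be the average of $\phi(e_i)$ over the residuals in (7). If $|\phi|,|\phi'|\le L$, then (12) gives $\mathsf E|\hat E\phi-E_f\phi|\le CL\sqrt\kappa$. In particular, with $h_1=\kappa^{1/(2\alpha+10)}$,

$$\hat H=\hat E\big[h_1^{-\alpha-3}K^{(\alpha+2)}((x-\cdot)/h_1)\big]=H+o_P(1).$$

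Among the $\phi\in\Phi$ with $|\hat E\phi|<2\delta$ and $|\hat E\phi'-1|<2\delta$, let $\hat\phi$ minimise $\hat E\phi^2$. If there is no such $\phi$, choose any. Put $\hat s=\hat E\hat\phi^2$. With probability tending to one,

$$\hat\phi\text{ is a }3\delta\text{-score for }f,\qquad|\hat s-1/J|\le C\delta. \tag{19}$$

The lower bound on $\hat s$ uses $(E_f\phi')^2\le J\,E_f\phi^2$.

### 4.2 Predictors of the regression term

First run (5) on the outputs $y_t$ with $\lambda=1-\kappa$. Mark the quantities of this run by the superscript 0. Its prediction is $y_t^0$, with error $W_t^0=\Theta'u_t-y_t^0$. Define

$$\Lambda_0=0,\quad\Lambda_t=\lambda(\Lambda_{t-1}+1-q_t^0),\qquad I_t=\mathbf 1\{\ell_t^0\le\kappa^{4/5},\ \Lambda_{t-1}\le\kappa^{-1/5}\}.$$

The indicator $I_t$ is predictable.

**Lemma 4.2.** We have $\sum(1-I_t)\le Cn\kappa^{1/5}$, and

$$\sum I_t(W_t^0)^2\le CD+o_P(D),\qquad\mathsf E\sum I_t(W_t^0)^4=o(D).$$

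*Proof.* By (6), $\sum(1-q_t^0)\le CD$. Hence $\sum\Lambda_t\le CD/\kappa=Cn$. These two bounds give the first assertion. The second follows from (9).

For the third, put $\Xi^0_0=0$ and $\Xi^0_t=\lambda(\Xi^0_{t-1}+\xi_t^0)$. By (8) and induction, $Q_t^0\le p+C\Lambda_t+\Xi^0_t$. By (9),

$$\sum\mathsf E(\Xi_t^0)^2\le\kappa^{-1}\sum\mathsf E(\xi_t^0)^2\le Cn.$$

Since $(W_t^0)^2\le\ell_t^0Q_{t-1}^0$, we obtain

$$\mathsf E\sum I_t(W_t^0)^4\le C\kappa^{8/5}\,n\kappa^{-2/5}=C\kappa^{1/5}D.\qquad∎$$

Next, for each $\phi\in\Phi$, run (5) with $\lambda=1$ on the regressors and outputs

$$\bar u_t=I_t(u_t',1)',\qquad z_t=I_t\big(y_t^0+\phi(y_t-y_t^0)\big).$$

From now on $\hat z_t,\ell_t,q_t$ refer to this second run. Put $\bar\phi=E_f\phi$, $\theta=(\Theta',\bar\phi)'$ and $W_t=\theta'\bar u_t-\hat z_t$. By (6) and Fischer's determinant inequality,

$$\sum(1-q_t)\le L:=D+\ln(1+n)=D(1+o(1)). \tag{20}$$

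**Lemma 4.3.** If $\phi\in\Phi$ is a $3\delta$-score for $f$, then

$$\sum q_tW_t^2\le(1/J+C\delta)D+o_P(D).$$

*Proof.* We have $z_t=\theta'\bar u_t+I_t(\phi(\varepsilon_t)-\bar\phi)+\chi_t$, where

$$\chi_t=I_t\big(\phi(\varepsilon_t+W_t^0)-\phi(\varepsilon_t)-W_t^0\big).$$

Put $\bar\chi_t=\mathsf E(\chi_t\mid\mathcal F_{t-1})$. With constants $C_\phi$ depending on $\phi$,

$$|\chi_t-\bar\chi_t|\le C_\phi I_t|W_t^0|,\qquad|\bar\chi_t|\le I_t\big(3\delta|W_t^0|+C_\phi(W_t^0)^2\big).$$

The errors of (5) are linear in the pair (parameter, disturbance). So $W=W^{(1)}+W^{(2)}+W^{(3)}$, where the parts correspond to the pairs

$$\big(\theta,\ I_t(\phi(\varepsilon_t)-\bar\phi)\big),\qquad(0,\ \chi_t-\bar\chi_t),\qquad(0,\ \bar\chi_t).$$

For the first part, (9) and (20) give $\sum q_t(W_t^{(1)})^2\le(1/J+3\delta)D+o_P(D)$.

For the second, sum (8) and take expectations. By the Cauchy–Schwarz inequality and Lemma 4.2,

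$$\mathsf E\sum q_t(W_t^{(2)})^2\le\mathsf E\sum(1-q_t)(\chi_t-\bar\chi_t)^2\le C_\phi\Big(L\,\mathsf E\sum I_t(W_t^0)^4\Big)^{1/2}=o(D).$$

For the third, (8) gives $\sum q_t(\bar\chi_t+W_t^{(3)})^2\le\sum\bar\chi_t^2$. Hence, by Lemma 4.2,

$$\sum q_t(W_t^{(3)})^2\le4\sum\bar\chi_t^2\le C\delta^2D+o_P(D).$$

The triangle inequality completes the proof. ∎

### 4.3 The optimal estimator

Let $t_1<\dots<t_N$ be the first $N=\lfloor(1-\kappa^{1/6})n\rfloor$ indices with $I_t=1$ and $\ell_t\le\sqrt\kappa$. They exist by Lemma 4.2 and (20). Let $y_t^\phi$ be the projection of $\hat z_t$ on $[y_t^0-4\delta,\,y_t^0+4\delta]$, and put $e_i^\phi=y_{t_i}-y_{t_i}^\phi$. Define

$$\tilde g_{n,\delta}=\mathcal K(e^{\hat\phi})-\tfrac14\,\kappa\,\hat s\,\hat H .$$

Finally, let $g^*_{n,\delta}$ be the projection of $\tilde g_{n,\delta}$ on $[\hat g_n-2C_*\kappa,\ \hat g_n+2C_*\kappa]$, with $C_*$ from (13). The construction uses $D$ and the parameters of the class. It uses neither $f$ nor the feedback law.

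**Theorem 4.1.** Assume (3).

1°. If $\delta_n\to0$ slowly enough, the estimator $g_n^*=g^*_{n,\delta_n}$ satisfies

$$\limsup_{n\to\infty}\ \sup_{f\in\Sigma^*}\big(\kappa^{-2}R_f(g_n^*)-c_f\big)\le0 .$$

2°. Relation (4) holds for every regular $f_0$, with either the upper or the lower limit.

*Proof.* Fix $\delta$, and let $\phi\in\Phi$ be a $3\delta$-score for $f$. Put $U_i=\Theta'u_{t_i}+\bar\phi-y^\phi_{t_i}$. Then $e_i^\phi=\varepsilon_{t_i}+X_i$ with $X_i=U_i-\bar\phi$.

Write $U=U^{(1)}+U^{(2)}$, where $U^{(1)}$ keeps the indices with $|W_{t_i}^0|\le\delta$. At these indices, $\Theta'u_{t_i}+\bar\phi$ lies in the interval of projection. Hence $|U_i|\le\min(|W_{t_i}|,8\delta)$. At the other indices, $U_i^2\le64(W_{t_i}^0)^2\le64\delta^{-2}(W_{t_i}^0)^4$. Since $q_{t_i}\ge(1+\sqrt\kappa)^{-1}$, Lemmas 4.2 and 4.3 give

$$|U^{(1)}|^2\le(1/J+C\delta)D+o_P(D),\qquad|U^{(2)}|^2=o_P(D). \tag{21}$$

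Apply Lemma 3.2, recalling that $\gamma=n^{-1/2}$ and $\sqrt n=o(D)$. By (11),

$$|S_N(X)|\le\gamma^{-1/2}|U|+|\bar\phi|/\gamma=O_P(n^{1/4}\sqrt D+\sqrt n)=o_P(D).$$

So the first term of (10) is $o_P(\kappa)$.

The filter maps the constant sequence $\bar\phi$ to $\bar\phi(1-\gamma)^{i-1}$, whose squared norm is $O(\sqrt n)$. Therefore $w=w^{(1)}+w^{(2)}$, where

$$w^{(1)}=FU^{(1)},\qquad\max_i|w_i^{(1)}|\le16\delta,\qquad|w^{(2)}|^2=o_P(D).$$

Since $|\Gamma'(w)|\le M|w|$, the Cauchy–Schwarz inequality gives $\sum\Gamma(w_i)=\sum\Gamma(w_i^{(1)})+o_P(D)$.

The function $g''$ has modulus of continuity at most $\Delta(t)+Mt$. Put $s=|w^{(1)}|^2/N$. Taylor's formula and (10) give

$$\big|\mathcal K(e^\phi)-g(x)-\tfrac12Hs\big|\le C(\delta+\Delta(\delta))\kappa+o_P(\kappa).$$

By (11) and (21),

$$0\le s\le(1/J+C\delta)\kappa+o_P(\kappa).$$

The set $\Phi$ is finite. By (19), these bounds therefore also hold for $\hat\phi$. Subtracting the correction $\kappa\hat s\hat H/4$, we obtain

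$$|\tilde g_{n,\delta}-g(x)|\le\Big(\frac{|H|}{4J}+C(\delta+\Delta(\delta))\Big)\kappa+o_P(\kappa).$$

By (13), the last interval of projection contains $g(x)$ with probability tending to one. So the same bound holds for $g^*_{n,\delta}$. In addition, $|g^*_{n,\delta}-g(x)|\le3C_*\kappa+\Xi_n$ always. The bound in probability thus passes to the mean square:

$$\limsup_{n\to\infty}\sup_{f\in\Sigma^*}\big(\kappa^{-2}R_f(g^*_{n,\delta})-c_f\big)\le C(\delta+\Delta(\delta)).$$

A diagonal choice of $\delta_n$ proves 1°. Assertion 2° follows from 1°, the continuity of $c_f$, and Theorem 3.2. ∎

**Remark 4.1.** The rate (2) holds in every dimension $m$ and for growing $p$. The exact constant is proved only under (3). It is not determined here for vector noise, for growing $p$, or when $\kappa$ and $\psi_n$ have the same order. The sharp lower bound uses regressors that depend on the past noise and on $\Theta$, as Definition 2.2 allows. We do not claim it for non-Gaussian noise with a known feedback law.

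## REFERENCES

B. Bercu and B. Portier. Kernel density estimation and goodness-of-fit test in adaptive tracking. *SIAM J. Control Optim.*, volume 47, pages 2440–2457. 2008.

P. J. Bickel. On adaptive estimation. *Ann. Statist.*, volume 10, pages 647–671. 1982.

S. Efromovich. Estimation of the density of regression errors. *Ann. Statist.*, volume 33, pages 2194–2227. 2005.

N. Elia. When Bode meets Shannon: control-oriented feedback communication schemes. *IEEE Trans. Automat. Control*, volume 49, pages 1477–1488. 2004.

Y. Hu and N. Li. Joint identification of linear dynamics and noise covariance via distributional estimation. arXiv:2604.14130. 2026.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266. 2021.

G. M. Koshkin and V. A. Vasiliev. Non-parametric estimation of derivatives of a multivariate density from dependent observations. *Math. Methods Statist.*, volume 7, pages 361–400. 1998.

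T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, volume 10, pages 154–166. 1982.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *Proc. 36th Conference on Learning Theory*. 2023.

S. Lee and C. Z. Wei. On residual empirical processes of stochastic regression models with applications to time series. *Ann. Statist.*, volume 27, pages 237–261. 1999.

L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. In *Advances in Neural Information Processing Systems*, volume 36. 2023.

Z. Liu and B. Mu. Asymptotically efficient finite impulse response system identification without noise knowledge. arXiv:2611.34039. 2026.

E. Mammen. Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, volume 24, pages 307–335. 1996.

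E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, volume 43, pages 309–318. 1978.

J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback. I. *IEEE Trans. Inform. Theory*, volume 12, pages 172–182. 1966.

O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory*, volume 57, pages 1186–1222. 2011.

V. A. Vasiliev. Non-parametric adaptive estimation of a multivariate density. In *Proc. 17th IFAC World Congress*, Seoul. 2008.
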